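Claude

*Autonomous unpublished manuscript*

Research Note

# Predicting the MAP of a grid network is NP-hard even under small constant noise

## Abstract

Proofs that the maximum a-posteriori (MAP) instantiation is hard to find rely on carefully chosen numbers. Real networks have noisy numbers, and often only most of the variables need to be right. On the two-dimensional grid, noise tends to destroy long-range order, which suggests that this weaker task is easy. We show that it is not. For every $\delta>0$ there is a noise level $\sigma>0$, independent of network size, with the following property. Unless NP = RP, no polynomial-time algorithm can, for every binary grid network whose parameters are then independently perturbed, agree with a MAP on a fraction $\frac12+\delta$ of the variables with probability $\delta$. This holds for belief networks without evidence, and for nearest-neighbour Markov fields with Gaussian noise on the unary terms. The same construction gives a nearest-neighbour Ising model on $\mathbb Z^2$, with bounded but not translation-invariant parameters, which in a weak Gaussian field almost surely has two ground states that differ on at least a fraction $\frac12-\delta$ of the sites. This disproves the averaged zero-temperature form of the uniqueness conjecture of Dario, Harel and Peled.

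*Keywords.* Probabilistic reasoning; Explanation; Smoothed complexity; Markov random fields; Imry–Ma phenomenon

## 1. Introduction

Shimony [23] proved that finding the MAP of a belief network is NP-hard, even with no evidence and with in-degree and out-degree 2. The analogous problem is NP-hard for planar Markov fields [8]. One reason for proving such results is to learn what can be expected of heuristics in applications such as image restoration [13]. That application differs from the worst case in three ways: the graph is a grid, the numbers contain random errors, and an answer that is right at most pixels is good enough. We ask whether the problem stays hard when all three concessions are made together.

Each concession has been studied. On a grid, the logarithm of the MAP probability can be approximated by solving small windows separately, as in [6]. Random perturbation is the subject of smoothed analysis [24], and linear programming is known to recover most of the MAP for noisy versions of suitably stable Potts models [20]. Without noise, approximating the MAP instantiation is intractable [19]. Results of this last kind are typically proved by copying or encoding a witness into many variables [18].

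On a noisy grid, copying fails. Reversing an $n\times n$ region of copies costs $O(n)$ along its boundary, while the noise inside it has size about $\sigma n$. Imry and Ma [16] predicted that the noise wins at large scales, however small $\sigma$ is. Aizenman and Wehr [2] proved this for spatial averages in a wide class of models. For the ferromagnetic Ising model, the influence of the boundary even decays exponentially [1,11].

Dario, Harel and Peled [10, Conjecture 2.1] conjectured that the boundary loses its influence on individual variables in all two-dimensional systems of a general class. The averaged form of their conjecture does not assume translation invariance. Its zero-temperature version, also stated there, says that two optimal configurations of a large window, for any two boundary conditions, differ on a vanishing fraction of the window. If this held uniformly over networks, solving windows separately would recover 99% of the MAP in linear time.

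We show that this form of the conjecture is false. We also show that, at small constant noise, it is NP-hard under randomized reductions to predict the MAP appreciably better than by tossing coins.

The closest earlier constructions protect information from perturbations. Young, Blume-Kohout and Lidar [27] suppress parameter errors by repetition, on graphs that are no longer planar; see also [3]. Balasubramanian, Davydova, Lin and Thorngren [7] give a hierarchical two-dimensional memory that is stable under heat and perturbation, using averages over local codewords. Our masks are similar in spirit. We need, in addition, that the protected information determines a constant fraction of all variables in an exact optimum. To our knowledge, no earlier work obtains this.

We borrow hierarchical simulation from [12], expanders on copies of a variable from [22], the splitting of a signal into shares from [17], and the encoding of witnesses from [18]. The analysis of the masks adapts the hypercontractive approach to superconcentration [9,26].

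Sections 2 and 3 define the models and state the theorems. Section 4 proves hardness, and Section 5 derives the counterexample.

## 2. Grid networks and noise

The variables of both models are binary and are indexed by the points of a rectangle in $\mathbb Z^2$.

In a *grid belief network*, the parents of a node are its western and southern neighbours. In-degree and out-degree are thus at most 2. There is no evidence. A *base network* has all conditional probabilities in $[\frac14,\frac34]$. Noise of level $\sigma<\frac14$ adds an independent uniform element of $[-\sigma,\sigma]$ to each entry $P(v=1\mid\pi(v))$. The *energy* of an instantiation is minus the logarithm of its probability.

In a *grid Markov field*, the variables are $s_v=\pm1$, and the probability is proportional to $e^{-H}$ for the energy

$$H(s)=-\sum_{u\sim v}J_{uv}s_us_v-\sum_v(h_v+\eta_v)s_v. \tag{1}$$

The base network consists of the numbers $J_{uv},h_v\in[-1,1]$. The noise variables $\eta_v$ are independent $N(0,\sigma^2)$.

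In either model, a MAP is an instantiation of least energy. For computation, the noise is rounded symmetrically. This is harmless: we use only that its entries are independent, identically distributed and symmetric, and that they are small in absolute value (first model) or in $L^{1000}$ (second model).

## 3. MAP problems

We say that an algorithm *predicts the MAP with advantage $\delta$* if the following holds for every square base network. Given the base network and its perturbation, the algorithm outputs, with probability at least $\delta$, an instantiation that agrees with some MAP of the perturbed network on at least a fraction $\frac12+\delta$ of the variables. The probability is over the noise and the algorithm's coins. Agreement $\frac12$ is achieved by guessing.

**Theorem 1.** *For every $\delta\in(0,\frac12)$ there is $\sigma_0>0$ such that the following holds in both models, for every noise level $0<\sigma\le\sigma_0$. If a randomized polynomial-time algorithm predicts the MAP with advantage $\delta$, then NP = RP.*

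On all of $\mathbb Z^2$, a *ground state* of (1) is a configuration whose energy cannot be lowered by changing finitely many variables.

**Theorem 2.** *For every $\delta\in(0,\frac12)$ and every sufficiently small $\sigma>0$, there are fixed numbers $J_{uv},h_v\in[-1,1]$ on $\mathbb Z^2$, not required to be translation invariant, such that almost surely (1) has two ground states that differ on a set of density at least $\frac12-\delta$.*

## 4. Predicting the MAP is NP-hard: proof

We reduce from maximum cut in cubic graphs, which is APX-hard [4]. Fix $\gamma_*\in(0,\frac1{10}]$ such that approximating it within a factor $1-6\gamma_*$ is NP-hard.

The instance is first written as a system of linear equations laid out in the plane. This system is expanded repeatedly, and the last expansion is turned into a network. Each expansion reduces the noise felt by the system being simulated. It also spreads the state of each old cell over almost all the new cells that replace it.

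### 4.1. *Definition of cell systems*

We use a polynomial-time constructible family of cubic expanders, with sizes at most a constant factor apart [15]. In these graphs, any set $U$ of at most half the vertices is left by at least $c_0|U|$ edges. Put $C_0=1+2/c_0$ and fix an integer $W\ge4C_0$.

A *cell system of width $\ell$* is a rectangular array of square cells. Each side shared by two cells carries some bits, possibly none, which belong to both cells. There are no other bits. Each cell has at most $\ell$ bits, and at most $\ell$ linear equations over $\mathbb F_2$ on those bits. Each equation has weight $1$, $2$ or $W$.

For an assignment $x$, the *state* $x_a$ of cell $a$ is the restriction of $x$ to its bits. For a set $C$ of cells, let $L_C$ be the space of assignments to the bits of $C$ that satisfy its equations with all right-hand sides set to zero.

A *noisy version* of the system is a random partition of its cells into *clumps*, together with a random real function $\varphi_C$ of the bits of each clump $C$. Clumps must be connected through sides that carry bits. Functions are taken up to additive constants. The energy is $E=\sum_C\varphi_C$. We require two properties, with distance measured in the maximum norm.

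- **(I)** If two sets of cells are at distance at least 3, then the clumps contained in the first, with their functions, are independent of those contained in the second.
- **(S)** Given the partition, and the orbit of each $\varphi_C$ under the translations $\varphi_C\mapsto\varphi_C(\cdot+g)$ with $g\in L_C$, the functions are independent and uniform on their orbits.

Let $0\le\gamma\le\frac1{10}$. A *cost* for a cell is the total weight of its failed equations, after each weight has been multiplied by some number in $[1-\gamma,1+\gamma]$.

The *error* $X_a$ is 1 if $\{a\}$ is not a clump. Otherwise it is the least uniform distance from $\varphi_a$ to a cost plus a constant, capped at 1. Costs are invariant under $L_a$, so errors are determined by the partition and the orbits. Put $p=1000$. The noisy version has *quality* $(\varepsilon,\gamma)$ if $\|X_a\|_p\le\varepsilon$ for all $a$.

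### 4.2. *A code, and the choice of parameters*

Let $Q$ be a power of 2, and identify $\mathbb F_Q$ linearly with bit strings. A *label* is a pair $(\alpha,\beta)\in\mathbb F_Q^2$. The $k$-bit *symbol* of a polynomial $F$ at this label consists of the first $k$ bits of $\beta F(\alpha)$; compare [5].

If $F\ne0$ has degree at most $d$, then for all but at most $d$ values of $\alpha$ the symbol is uniform as $\beta$ varies. So for a uniform label and any nonzero $c\in\mathbb F_2^k$,

$$\Pr(\text{symbol}=0)\le d/Q+2^{-k},\qquad 0\le\mathbb E\,(-1)^{c\cdot\text{symbol}}\le d/Q. \tag{2}$$

We use Sudan's algorithm [25]. Given at most $N$ points of $\mathbb F_Q^2$, where $N\ge d$, it finds in polynomial time all polynomials of degree at most $d$ that pass through more than $3\sqrt{dN}$ of them.

**Lemma 1.** *Suppose that some cells are labelled, each label equally often, and that each cell has a list of at most $\Lambda$ symbols. Let $0<\rho<1$ and $\Lambda'=25\Lambda/\rho^2$, and assume $2^k\ge\Lambda'^2$ and $Q/d\ge\Lambda'^2$. Then at most $\Lambda'$ polynomials of degree at most $d$ have their symbol listed in at least a fraction $\rho$ of the cells. They can be found in polynomial time.*

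**Proof.** Among the cells whose label starts with $\alpha$, let $\mu_\alpha(v)$ be the fraction that list the first $k$ bits of $\beta v$. Put $n_1=\lceil4\Lambda/\rho\rceil$. Two distinct values of $v$ give the same symbol for a fraction $2^{-k}$ of the $\beta$. Hence, for any $n_1$ distinct values,

$$\sum_v\mu_\alpha(v)\le\Lambda+\binom{n_1}{2}2^{-k}<2\Lambda .$$

So fewer than $n_1$ values satisfy $\mu_\alpha(v)\ge\rho/2$. Collect these points $(\alpha,v)$ for all $\alpha$.

Each polynomial sought passes through at least $\rho Q/2>3\sqrt{dn_1Q}$ of the points, so Sudan's algorithm finds it. Any $n_2=\lceil4n_1/\rho\rceil\le\Lambda'$ such polynomials would have at least $2n_1Q$ incidences with the points. But they can have at most $n_1Q+\binom{n_2}{2}d<2n_1Q$. ∎

For levels $j=0,1,2,\dots$ define

$$\delta_j=\frac{\delta}{20\cdot2^j},\quad \Lambda_0=\frac4{\delta^2},\quad \Lambda_{j+1}=\frac{25\Lambda_j}{\delta_j^2},\quad k_j=\lceil2\log_2\Lambda_{j+1}\rceil,\quad \ell_j=3k_j .$$

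Starting from a small constant $\varepsilon_0$, let $t_j$ be the largest power of 2 not exceeding $\varepsilon_j^{-1/800}$, and put

$$K_j=t_j^{100},\qquad \tau_j=K_j^{-3},\qquad \varepsilon_{j+1}=\varepsilon_jt_j^{-1/4},\qquad \gamma_0=0,\qquad \gamma_{j+1}=\gamma_j+2\tau_j .$$

When the level is fixed, we drop the index $j$ and write a prime for $j+1$. The notation $A\lesssim B$ means $A\le2^{C\ell'}B$ for an absolute constant $C$.

The widths $\ell_j$ grow quadratically in $j$, while $\log t_j$ grows geometrically. So we can choose $\varepsilon_0$, depending on $\delta$, such that each of the finitely many factors $2^{C\ell'}$ below is at most $t^{1/100}$ at every level. We also require

$$\sum_j1/t_j\le\min(\delta^2/100,\ \gamma_*). \tag{3}$$

In particular, $\gamma_j\le\gamma_*$ for all $j$.

### 4.3. *Expanding a cell system*

Let $\Gamma'$ have width $\ell'$. We construct its *expansion* $\Gamma$, of width $\ell$. Choose an expander on $P$ vertices, where $W\ell'K\le P=O(\ell'K)$, and let $S$ be a large constant times $\ell'P$.

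Each cell $a$ of $\Gamma'$ becomes an $S\times S$ square of cells, called its *body*. Neighbouring bodies are separated by *streets* four cells wide, whose intersections are empty. We assign to $a$ the square of side $S+4$ that extends its body northwards and eastwards, padding the outer boundary with empty cells. The cells of this square are the *children* of $a$.

A *wire* is a chain of bits forced to be equal. An *adder* is a chain that accumulates a sum of bits. Equations have weight $W$ unless stated otherwise. Write $y_1,y_2,\dots$ for the bits of $a$. Its body is built as follows.

1. *Copies.* For each $y_i$, create bits $u_{i,1},\dots,u_{i,P}$, and $P$ bits called *ports* on the corresponding side of the body. A straight wire of weight 2 joins each port to the facing port across the street.

2. *Pins.* For each equation of $a$, of weight $w$, reserve $wK$ indices $m\le P$. Different equations get different indices. For each reserved $m$, an adder evaluates the left-hand side on the bits $u_{i,m}$ and delivers it to a *pin*. A pin is a cell with one bit and one equation, of weight 1, which sets that bit equal to the right-hand side.

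3. *Seeds.* Create free bits representing two polynomials with zero constant term. The first, $z_1$, has degree at most $d_1=t$ over the field of size $t^2$. The second, $z_2$, has degree at most $d_2=t^9$ over the field of size $t^{18}$.

4. *Cables.* Join $u_{i,m}$ by a *cable* to its port, and to $u_{i,m'}$ whenever $mm'$ is an edge of the expander. A cable consists of two wires. At each end, their sum is set equal to the bit being joined. One of the two wires is also set equal to the cable's *mask*, which is a one-bit symbol of $z_1$. The $t^4$ labels for masks are assigned to cables cyclically.

5. *Carriers.* Regard $y=(u_{i,1})_i$ as an element of the field of size $t^{18}$. Almost every row of the body gets one of the $t^{36}$ labels for this field, each label equally often. Along that row, $k$ parallel wires carry the symbol of the polynomial $y+z_2$.

Here is a layout. The copies, pins and their adders lie in a horizontal *hub* in the central ninth of the body, in order of $m$. The bits of $z_1$ run along the hub, one per row, and a vertical adder across them computes each mask. The bits of $y$ and $z_2$ run vertically in a left *margin* of at most $t^{10}$ columns, and horizontal adders across the margin compute the row symbols. The hub and the wires taking $y$ to the margin occupy at most $t^2$ rows. We label all other rows, except for fewer than $t^{36}$. The cells of labelled rows, outside the margin and the last column, are the *carriers*.

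The ports are spaced along the middle thirds of the sides. Each cable wire gets its own square ring around the central ninth. It runs straight from each of its ends to this ring, in a row or column of its own, and follows the ring in between. Cable wires leave the hub upwards, and pins lie at its bottom. Thus each cable wire has length $O(S)$, and two of them meet in $O(1)$ cells. There are at most $S$ cables, and the width is at most $3k$.

Call a cell *exceptional* if it lies in a street, a hub row or the margin, if it is within distance 3 of the body's boundary, or if both wires of one cable meet in it. We record three facts.

- The number of exceptional cells around one body is $\lesssim Kt^{10}$.
- Every other cell contains only passing wires: at most two cable wires, from different cables, and possibly the $k$ wires of its row.
- All but a fraction $1/t$ of the children of $a$ are carriers.

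All equations except those of the pins are homogeneous. Their solutions in a body and its streets are exactly the *canonical* assignments $x(y,z)$, where $y$ is any state of $a$ and $z=(z_1,z_2)$. The map $x(y,z)$ is linear. If $y$ fails an equation of weight $w$, then exactly the $wK$ corresponding pins fail.

The idea of the construction is as follows. Repetition multiplies costs by $K$. But the layout uses about $K^2$ cells, so it also multiplies the noise by about $K$. The seeds remove this loss. They give each $y$ a huge number of representations with nearly uncorrelated noise, and the noise of the best representation is almost the same for every $y$.

**Lemma 2.**

*(a) If an assignment of a body fails $\nu$ equations of weight $W$, then some canonical assignment differs from it in at most $C_0\nu$ ports and pins.*

*(b) Let $D$ consist of a body and some of its streets. Fix the bits on the boundary of $D$ as in $x(y,0)$. If an assignment of $D$ fails $\nu$ equations other than pins, then it differs from $x(y,0)$ in at most $\nu$ pins.*

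**Proof.** (a) Let $y_i$ be a majority value of the $u_{i,m}$. A cable whose ends differ contains a failed equation. By expansion, at most $\nu/c_0$ copies are wrong. A wrong port has a wrong copy or a failure on its cable. A wrong pin has a wrong copy with its index $m$, or a failure in its adder. The total is at most $2\nu/c_0+\nu$.

(b) A wrong pin has a failure in its adder, or on the route from one of its copies to the boundary of $D$. These sets of equations are disjoint for different pins. ∎

### 4.4. *The seeds flatten the noise*

**Lemma 3.** *Let $b$ range over the cells, other than pins, of a body and some of its streets. Fix functions $\xi_b:L_b\to[-1,1]$ of mean zero, and let the $g_b\in L_b$ be independent and uniform. Put*

$$M_y=\min_z\sum_b\xi_b\big(x_b(y,z)+g_b\big).$$

*Then there is a number $\mu$ such that $\big\|\max_y|M_y-\mu|\big\|_p\lesssim K/\sqrt t$.*

**Proof.** Shifting $g$ by $x(y,0)$ shows that all the $M_y$ have the same law. There are at most $2^{\ell'}$ of them, so it suffices to treat $y=0$. Write $Y(z)$ for the sum, and put

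$$\theta=t^{11}/K,\qquad f=-\theta^{-1}\ln\sum_ze^{-\theta Y(z)} .$$

There are at most $e^{t^{10}}$ seeds, so $|f-M_0|\le K/t$. Let $\langle\cdot\rangle$ denote the average over $z$ with weights proportional to $e^{-\theta Y(z)}$. For $|\lambda|\le\theta$, put $G=e^{\lambda f/2}$. We bound the variance of $G$.

*Reduction to characters.* Choose bases for the $L_b$, so that $g$ is a uniform point of a Boolean cube. For a function $F$ on this cube, define

$$\mathrm{Stab}_s(F)=\sum_As^{|A|}\hat F(A)^2,\qquad \|F\|_*^2=\int_0^1\mathrm{Stab}_s(F)\,ds=\sum_A\frac{\hat F(A)^2}{|A|+1}.$$

Equivalently, $\mathrm{Stab}_s(F)=\mathbb E\,F(g)F(g')$ for $s$-correlated points $g,g'$. The hypercontractive inequality states that $\mathrm{Stab}_s(F)\le\|F\|_{1+s}^2$ [21].

Let $\Delta_iF$ be the change in $F$ when coordinate $i$ is flipped. The Fourier formula gives $\|F\|_*\le\|F\|_2$ and $\mathrm{Var}\,F\le\sum_i\|\Delta_iF\|_*^2$. It also shows that multiplying by a character of degree at most $\ell$ increases $\|F\|_*^2$ by a factor of at most $\ell+1$.

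Flipping a coordinate of $g_b$ changes $Y$ by a function $V(z)$ with $|V|\le2$. It changes $f$ by $-\theta^{-1}\ln\langle e^{-\theta V}\rangle=\langle V\rangle+O(\theta)$. Therefore

$$\Delta_iG=\tfrac\lambda2\,G\,\big(\langle V\rangle+O(\theta)\big).$$

Expand $\xi_b$ in the nontrivial characters $\omega$ of $L_b$, and put $\chi_{b,\omega}(z)=\omega(x_b(0,z))$. Then $V=\sum_\omega a_\omega\,\omega(g_b)\chi_{b,\omega}$, with constants $|a_\omega|\le2$. Consequently

$$\mathrm{Var}\,G\lesssim\lambda^2\Big(\sum_{b,\omega}\big\|G\langle\chi_{b,\omega}\rangle\big\|_*^2+K^2\theta^2\,\mathbb EG^2\Big). \tag{4}$$

*Averaging over labels.* Fix $i\in\{1,2\}$, a nonzero vector $c$, and any function $\psi(z)$ with values $\pm1$. For each label, let $\chi(z)=(-1)^{c\cdot(\text{symbol of }z_i)}$. We claim that

$$\operatorname*{avg}_{\text{labels}}\big\|G\langle\psi\chi\rangle\big\|_*^2\le\frac3{d_i}\,\mathbb EG^2. \tag{5}$$

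Draw $z$ and $z'$ with the weights belonging to $g$ and $g'$. Then

$$\mathrm{Stab}_s\big(G\langle\psi\chi\rangle\big)=\mathbb E\big[G(g)G(g')\,\psi(z)\psi(z')\,\chi(z+z')\big].$$

By (2), the average of $\chi(z+z')$ over labels lies in $[0,1/d_i]$ unless $z_i=z_i'$. Put $q_\zeta=\langle\mathbf 1[z_i=\zeta]\rangle$. The average stability is then at most

$$\mathbb EG^2/d_i+\sum_\zeta\mathrm{Stab}_s(Gq_\zeta).$$

Let $Z$ be the number of possible values of $z_i$. Shifts of $g$ by the vectors $x(0,z)$ leave $G$ unchanged and permute the $q_\zeta$ transitively. Hence $\mathbb E\,G^{1+s}q_\zeta=\mathbb E\,G^{1+s}/Z$. Since $q_\zeta\le1$, hypercontractivity gives

$$\sum_\zeta\mathrm{Stab}_s(Gq_\zeta)\le Z^{1-2/(1+s)}\,\mathbb EG^2\le Z^{-(1-s)/2}\,\mathbb EG^2.$$

The integral of $Z^{-(1-s)/2}$ over $[0,1]$ is at most $2/\ln Z\le2/d_i$. This proves (5).

*Counting.* We bound the sum in (4) in units of $\mathbb EG^2$. Exceptional cells contribute $\lesssim Kt^{10}$. In the other cells, a character is of one of three kinds.

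- It involves just one cable wire. Each mask label occurs in $O(S^2/t^4)$ cells. By (5), these terms contribute $O(S^2/t)$.
- It involves just two cable wires. Each pair of mask labels occurs in $O(S^2/t^8)$ cells. Apply (5), taking $\psi$ to be the sign of the second mask. These terms also contribute $O(S^2/t)$.
- It involves the row symbol, through some $c\ne0$. The remaining factor $\psi$ is a product of at most two mask signs, so there are $O(t^8)$ choices for it. Each row label occurs in at most $S^2/t^{36}$ cells. Summing (5) with $i=2$ over all $c$ and $\psi$ gives $O(2^kt^8S^2/t^9)$.

Thus $\mathrm{Var}\,G\le\lambda^2v\,\mathbb EG^2$ for some $v$ with $K^2/t\le v\lesssim K^2/t$.

*Tails.* Put $m(\lambda)=\mathbb Ee^{\lambda(f-\mathbb Ef)}$. We have shown that $(1-\lambda^2v)\,m(\lambda)\le m(\lambda/2)^2$. Take $\lambda=\pm1/(2\sqrt v)$, which satisfies $|\lambda|\le\theta$, and iterate. Since $m(\lambda/2^n)^{2^n}\to1$,

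$$m(\lambda)\le\prod_{n\ge0}\big(1-4^{-n-1}\big)^{-2^n}<2.$$

So $\|f-\mathbb Ef\|_p=O(\sqrt v)$, and we take $\mu=\mathbb Ef$. ∎

### 4.5. *One step of noise reduction*

**Lemma 4.** *A noisy version of $\Gamma$ of quality $(\varepsilon,\gamma)$ determines a noisy version of $\Gamma'$ of quality $(\varepsilon',\gamma')$. Every minimizer $x$ of the first energy determines a minimizer $y$ of the second. Moreover, for each cell $a$ of $\Gamma'$ there is an event, "$a$ is sound", of probability at least $1-1/t$. On this event, every minimizer $x$ equals $x(y_a,z)$ on the body of $a$, for some $z$.*

**Proof.** Call a cell $b$ of $\Gamma$ *clean* if $X_b\le\tau$. The *core* of $a$ consists of its body and the cells at distance 1 from it. Distinct cores are at distance at least 3.

Let $R(a)$ consist of the cores of $a$ and of its four neighbours, together with the streets of $a$. It has $N\lesssim K^2$ cells, so $N\tau\le\frac1{100}$. For each cell with error below 1, fix a cost attaining that error.

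*Clean cores.* Suppose that every cell in the core of $a$ is clean, and that a minimizer fails $\nu\ge1$ equations of weight $W$ in its body. Replace the assignment of the body as in Lemma 2(a). Outside the body, only one street equation per changed port is affected. The energy changes by at most

$$-0.9\,W\nu+2.2\,C_0\nu+2N\tau<0,$$

a contradiction. So every minimizer is canonical on this body. In particular, the $P$ ports of each bit agree.

*The new energy.* Call a side of $\Gamma'$ *good* if it carries no bits, or if one of the two adjacent cores is clean. For a good side with bits, choose a clean core, preferring the western or southern one. The ports of that body on this side form the *cut*.

The new clumps are the components obtained by joining cells across sides that are not good. For a new clump $C$, let $D(C)$ consist of its bodies and the streets that remain attached to them when all cuts are severed. Both cells at a cut bit are clean, so no old clump crosses a cut. Different regions $D(C)$ share only cut bits.

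Define $\varphi'_C(y)$ to be $1/K$ times the least energy of $D(C)$, when every cut bit is set to the bit of $y$ that it represents. This function ignores bits on sides that are not good.

A minimizer $x$ is constant on the $P$ cut bits representing any one bit. Reading off these values, and putting zeros on the remaining sides, gives a minimizer $y$ of the new energy. Given its cuts, $x$ is optimal on each $D(C)$.

*Properties (I) and (S).* The new clumps contained in a set $A$, and their functions, are determined by the old clumps and functions contained in $\bigcup_{a\in A}R(a)$. For two sets at distance at least 3, these unions are at distance at least 3. This proves (I).

Now condition on the old partition and orbits. This fixes the new clumps and their regions, and makes the $\varphi'_C$ independent. An element $g\in L_C$ lifts, through the canonical assignments with zero seeds, to an element of $L_{D(C)}$. Translating the old functions in $D(C)$ by this lift preserves their conditional law, and it translates $\varphi'_C$ by $g$. So independent translations of the new functions preserve their joint law, which proves (S).

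*The error.* Call $a$ *tame* if no two unclean cells of $R(a)$ are at distance 3 or more. By (I) and Markov's inequality,

$$\Pr(a\text{ is not tame})^{1/p}\le N^{2/p}(\varepsilon/\tau)^2\le\varepsilon/K, \tag{6}$$

because $\varepsilon\le K^{-8}$.

Suppose that $a$ is tame. Then $R(a)$ has at most nine unclean cells, all sides of $a$ are good, and $\{a\}$ is a clump. Let $X^*$ be the largest error in $R(a)$, so that $\|X^*\|_p\le N^{1/p}\varepsilon$. Give cells of error 1 their nominal weights.

Let $T(y)$ be the total cost of a canonical assignment of $D(a)$. Then $T/K$ is a cost for $a$. By Lemma 2(b), an assignment with cuts $y$ that fails $\nu$ equations other than pins has cost at least

$$T(y)+1.8\,\nu-1.1\,\nu. \tag{7}$$

We distinguish two cases.

First suppose that $X^*\ge\frac1{100}$. Let $\kappa$ be the minimum of the sum of the clump functions on the unclean cells of $D(a)$. These cells contain no cut bits, so $\kappa$ does not depend on $y$. They have $O(\ell)$ equations, so (7) shows that the least energy is at least $\kappa+T(y)-O(\ell)$, up to a constant independent of $y$.

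For the converse, take a canonical assignment and overwrite the bits of the unclean cells so as to attain $\kappa$. This affects $O(\ell)$ equations, and gives energy at most $\kappa+T(y)+O(\ell)$, up to the same constant. Hence $X'_a\lesssim X^*/K$.

Now suppose that $X^*<\frac1{100}$. The errors in $R(a)$ sum to at most $0.1$. By (7), every optimal assignment of $D(a)$ is canonical. So $K\varphi'_a(y)$ is the energy of the pins, plus the minimum over $z$ of the energy of the other cells.

The penalty for failing a clean pin lies in $[1-\gamma',1+\gamma']$. For each of the at most nine other pins, it is within $2X^*$ of this interval. For a cell that is not a pin, $\varphi_b$ deviates on $L_b$ from its mean by at most $2X^*$. Condition again on the old partition and orbits. By (S), Lemma 3 applies to these deviations divided by $2X^*$, and

$$KX'_a\le18X^*+2X^*\max_y|M_y-\mu| .$$

Combining both cases with (6), we obtain

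$$\|X'_a\|_p\lesssim\varepsilon/K+t^{-1/2}N^{1/p}\varepsilon\lesssim t^{-3/10}\varepsilon .$$

Hence $\|X'_a\|_p\le t^{-1/4}\varepsilon=\varepsilon'$.

Finally, call $a$ sound if all of $R(a)$ is clean. This fails with probability at most $N(\varepsilon/\tau)^p\le1/t$. A sound cell falls under the second case, so its body is canonical with state $y_a$. ∎

### 4.6. *Transforming a cell system into a network*

**Lemma 5.** *There are constants $B$ and $\sigma_0>0$, depending on $\delta$, with the following property. Given a cell system of width $\ell_0$, one can sample in polynomial time a base network of either kind, with one $B\times B$ block per cell. For $\sigma\le\sigma_0$:*

*(a) The perturbed network determines a noisy version of quality $(\varepsilon_0,0)$, and every MAP determines a minimizer $x$.*

*(b) At least a fraction $1-\delta/4$ of each block is divided into equal stripes, indexed by $c\in\mathbb F_2^{\ell_0}$. With probability at least $1-\delta^2/100$, cell $a$ is sound, meaning that in every MAP stripe $c$ has the constant value $c\cdot(x_a+g_a)$. Here states are padded with zeros, and $g_a$ is known to the sampler.*

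**Proof.** Consider belief networks first. A *gate* is a node that equals a prescribed function of its parents with probability $\frac34$.

An eastbound signal and a northbound signal can cross without leaving their row and column. The node where they meet computes their sum. Its two children recover the signals, using copies placed to its south-east and north-west. Hence any Boolean circuit can be laid out with gates.

The bits on the northern and eastern sides of a cell are nodes on those borders of its block, fed through gates from fair coins. The other nodes on these borders, and all unused nodes, are gates with constant value 0. The base tables of their children ignore them.

A circuit of constant size in the south-western corner receives the coins and the bits of the other two sides. It computes all the parities $c\cdot x_a$ and sends them to the stripes, whose nodes copy them. For large $B$, the stripes cover the required fraction.

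The circuit also tests each equation. The test has a child that acts as a probability drain, as in [23]. For an equation of weight $w$, this child equals 1 with probability $\frac34$ if the equation holds, and $\frac34\rho^w$ if it fails. Here $\rho<1$ is a rational number with $\rho^{W\ell_0}\ge0.9$.

A wrong gate loses a factor 3, which the drains cannot repay. So, given $x_a$, the best completion of the block has all gates right and all drains equal to 1. Its energy is a constant plus $\ln(1/\rho)$ times the weight of the failed equations.

For Markov fields, we use the fact that any Boolean circuit can be encoded in the ground states of a nearest-neighbour Ising model with fields on the square lattice [14]. Stripes are made with ferromagnetic couplings, and drains are replaced by weak fields. Couplings between blocks are zero except at the shared bits. Finally, all parameters are scaled into $[-1,1]$.

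In both models, choose the $g_a\in L_a$ independently and uniformly, and substitute $x_a+g_a$ for $x_a$ in the terms belonging to block $a$. This leaves its cost unchanged.

Now add the noise. In the belief network, for small $\sigma$, every constant border node is 0 in every MAP. Indeed, changing it from 1 to 0 gains a factor near 3, and changes its children's factors by $1+O(\sigma)$. Fix these nodes to 0. In both models, blocks now interact only through the shared bits.

Let $\varphi_a(x_a)$ be the least energy of block $a$, rescaled so that unit weight costs 1 in the absence of noise. These functions are independent. The symmetry of the noise and the choice of $g_a$ make the law of $\varphi_a$ invariant under $L_a$. Thus (I) and (S) hold, with every clump a single cell.

There are finitely many kinds of block. So $X_a$ is at most a constant times the total absolute noise in its block. The stripes are right whenever that total is below a fixed positive constant. Both claims follow for small $\sigma_0$. ∎

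### 4.7. *Transforming maximum cut into MAP prediction*

Take a cubic graph with $n$ vertices, where $n$ is large. Let $r$ be the first level with $\varepsilon_r\le n^{-10}$. Then $r=O(\log\log n)$, $\varepsilon_r\ge n^{-20}$ and $2^{k_r}=n^{o(1)}$. Let $Q$ be a power of 2 in $[n^2,2n^2)$. We construct a square cell system $\Gamma_r$ of side $Q^2+3n$ and width $\ell_r$.

1. The first $n$ columns contain vertical wires $u_1,\dots,u_n$, one for each vertex.
2. Each edge $ii'$ gets two rows, in which an adder computes $u_i+u_{i'}$ and a pin demands the value 1.
3. Each remaining row gets its own label in $\mathbb F_Q^2$, and carries the $k_r$-bit symbol of $F_u(\alpha)=\sum_iu_i\alpha^i$.

Pins have weight 1, and all other equations have weight $W$. All but a fraction $o(1)$ of the cells are carriers.

Expand this system successively to $\Gamma_{r-1},\dots,\Gamma_0$, apply Lemma 5, and add the noise. The expansions multiply the side by at most

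$$\prod_{j<r}t_j^{101}=(\varepsilon_0/\varepsilon_r)^{404}.$$

So the construction takes polynomial time. By Lemmas 4 and 5, every MAP determines minimizers $x^0,\dots,x^r$ at all levels.

*The top minimizer is a good cut.* The system $\Gamma_r$ has $O(n^8)$ cells. With probability $1-o(1)$, their errors sum to at most $\gamma_*/10$. Assume this.

Then $x^r$ satisfies every equation of weight $W$. Otherwise, we could make each broken vertex wire constant and recompute the adders and carriers. Each failed equation of weight $W$ accounts for at most three changed pins, and $0.9W-3.3\ge0.3$, so the energy would fall.

Thus $x^r$ describes a cut $u$. If it leaves $U$ edges uncut, and the optimum leaves $U_0$, then

$$(1-\gamma_*)U\le(1+\gamma_*)U_0+\gamma_*/5 .$$

This gives $U-U_0\le4\gamma_*n$. The maximum cut has at least $3n/4$ edges, so $u$ is within a factor $1-6\gamma_*$ of it.

*A prediction reveals the cut.* Sum, over all levels, the fractions of unsound cells. By (3), this sum has expectation at most $\delta^2/50$. With probability at least $1-\delta/5$, it is at most $\delta/10$. Assume this too.

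Suppose that an instantiation $\tilde s$ agrees with some MAP on a fraction at least $\frac12+\delta$. In $\pm1$ notation, their correlation is at least $2\delta$. So it is at least $\delta$ on at least a fraction $\delta$ of the blocks. We compute a list of at most $\Lambda_j$ states for every cell of level $j$. Let $f_j$ be the fraction of these cells whose list contains their state in $x^j$.

At level 0, list the states whose stripe pattern has correlation at least $\delta/2$ with $\tilde s$ on the stripes. Distinct patterns are orthogonal, so at most $4/\delta^2$ states are listed. A sound cell whose block has correlation at least $\delta$ lists its true state. Hence $f_0$ is at least $\delta$ minus the fraction of unsound cells at level 0.

For a cell of level $j+1$, extract the row symbols from the lists of its carrier children. Apply Lemma 1 with $\rho=\delta_j$, and list the constant terms of the polynomials found. If the cell is sound, and at least a fraction $\delta_j+1/t_j$ of its children list their true states, then it lists its own. Therefore

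$$f_{j+1}\ge f_j-\delta_j-1/t_j-(\text{fraction of unsound cells at level }j+1).$$

Summing gives $f_r\ge\delta/2$. Apply Lemma 1 once more, to the carriers of $\Gamma_r$, with $d=n$ and $\rho=\delta_r$. The resulting list contains $F_u$. We output the best cut on this list.

An algorithm with advantage $\delta$ therefore yields a cut within a factor $1-6\gamma_*$ of the maximum, with probability at least $\delta-\delta/5-o(1)$. Cuts can be checked and the procedure can be repeated, so NP = RP. This proves Theorem 1. ∎

## 5. Corollaries and other results

The construction also has consequences that need no complexity assumption. The first is that a change in one half of a noisy network can alter nearly half of the explanation in the other half.

**Corollary.** *Let $\sigma\le\sigma_0(\delta)$. In either model, there are arbitrarily large random pairs of base networks on a rectangle, equal on its left half, with the following property. When both receive the same noise, drawn independently of the pair, their MAPs differ on an expected fraction at least $\frac12-\delta$ of the left half.*

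**Proof.** Let $\Gamma_r$ consist of two cells that share one bit. The left cell has no equations. The right cell is a pin, which demands 0 in one system and 1 in the other. Expand both systems and apply Lemma 5, with the same vectors $g_a$. The two networks are equal on the left half. Let $x^j$ and $\bar x^j$ be the minimizers determined by their MAPs.

Choose a uniform site in the left half, and let $a_j$ be the cell of level $j$ that contains it. With probability $1-o(1)$ as $r\to\infty$, both top-level pins are obeyed, so $x^r$ and $\bar x^r$ differ on $a_r$.

Suppose that the minimizers differ on $a_{j+1}$, and that this cell is sound in both networks. Its carriers then hold the symbols of two different polynomials. By (2), the minimizers differ on the uniformly chosen child $a_j$, except with probability at most

$$1/t_j+t_j^{-9}+2^{-k_j}.$$

These probabilities, together with the probabilities of unsoundness and the $o(1)$ term, sum to less than $\delta/2$.

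At level 0, two different states disagree on exactly half of the stripes. So the MAPs differ at the chosen site with probability at least $\frac12(1-\delta/2)(1-\delta/4)\ge\frac12-\delta$. ∎

**Proof of Theorem 2.** Use the Markov fields of the corollary. Move the origin to a uniform site of the left half, and consider the base parameters, the noise and the two MAPs around it. These laws are tight. Let $(J,h,\eta,s,\bar s)$ have a subsequential local limit law as $r\to\infty$.

The left half is a square whose side tends to infinity, so the limit is stationary on $\mathbb Z^2$. The field $\eta$ has independent $N(0,\sigma^2)$ entries and is independent of $(J,h)$. Optimality under a given finite change is a closed condition, so $s$ and $\bar s$ are ground states. Finally, $\Pr(s_0\ne\bar s_0)\ge\frac12-\delta$.

By the ergodic theorem, the density of disagreement exists almost surely. With positive probability, it is at least $\frac12-\delta$.

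Let $\mathcal E$ be the set of triples $(J,h,\eta)$ that admit such a pair of ground states. This set is translation invariant. It is a projection of a Borel set, and so is universally measurable. For some ergodic component of the law of $(J,h)$, it has positive probability. The product of an ergodic law with an independent identically distributed field is ergodic, so for that component $\mathcal E$ has probability one. By Fubini's theorem, almost every $(J,h)$ from the component has the required property. ∎

The field in Theorem 2 belongs to the class of [10, Section 2.1], with the spins as the noised observables. Its two ground states are optimal in every window, each for its own boundary values. So the zero-temperature version of statement (2.9) in Conjecture 2.1 of [10] is false. This does not conflict with the theorems of [2,10], which concern signed averages of $s_v-\bar s_v$. Here it is the average of $|s_v-\bar s_v|$ that stays large.

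The results have several limits. The noise level is a very small constant, and the reduction is a polynomial of very high degree. The noise is added to worst-case parameters, so we do not treat evidence drawn from the network's own distribution. Finally, our proof does not settle the positive-temperature or translation-invariant forms of the conjecture, or its special case for the Edwards–Anderson spin glass.

## References

[1] M. Aizenman, M. Harel and R. Peled, Exponential decay of correlations in the 2D random field Ising model, *J. Stat. Phys.* **180** (2020).

[2] M. Aizenman and J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, *Commun. Math. Phys.* **130** (1990).

[3] T. Albash, V. Martin-Mayor and I. Hen, Analog errors in Ising machines, arXiv:1806.03744.

[4] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, *Theor. Comput. Sci.* **237** (2000).

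[5] N. Alon, O. Goldreich, J. Håstad and R. Peralta, Simple constructions of almost $k$-wise independent random variables, *Random Struct. Algorithms* **3** (1992).

[6] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *J. ACM* **41** (1994).

[7] S. Balasubramanian, M. Davydova, T.-C. Lin and R. Thorngren, A thermally and perturbatively stable classical spin model in two dimensions, arXiv:2610.22548.

[8] F. Barahona, On the computational complexity of Ising spin glass models, *J. Phys. A* **15** (1982).

[9] S. Chatterjee, *Superconcentration and Related Topics* (Springer, 2014).

[10] P. Dario, M. Harel and R. Peled, Quantitative disorder effects in low-dimensional spin systems, arXiv:2101.01711.

[11] J. Ding and J. Xia, Exponential decay of correlations in the two-dimensional random field Ising model, *Invent. Math.* **224** (2021).

[12] P. Gács, Reliable computation with cellular automata, *J. Comput. Syst. Sci.* **32** (1986).

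[13] S. Geman and D. Geman, Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images, *IEEE Trans. Pattern Anal. Mach. Intell.* **6** (1984).

[14] M. Gu and Á. Perales, Encoding universal computation in the ground states of Ising lattices, arXiv:1204.1084.

[15] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.* **43** (2006).

[16] Y. Imry and S.-K. Ma, Random-field instability of the ordered state of continuous symmetry, *Phys. Rev. Lett.* **35** (1975).

[17] Y. Ishai, A. Sahai and D. Wagner, Private circuits: securing hardware against probing attacks, in: *Proceedings CRYPTO* (2003).

[18] R. Kumar and D. Sivakumar, Proofs, codes, and polynomial-time reducibilities, in: *Proceedings IEEE Conference on Computational Complexity* (1999).

[19] J. Kwisthout, Tree-width and the computational complexity of MAP approximations in Bayesian networks, *J. Artif. Intell. Res.* **53** (2015).

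[20] H. Lang, A. Reddy, D. Sontag and A. Vijayaraghavan, Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances, arXiv:2103.00034.

[21] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[22] C.H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *J. Comput. Syst. Sci.* **43** (1991).

[23] S.E. Shimony, Finding MAPs for belief networks is NP-hard, *Artif. Intell.* **68** (1994) 399–410.

[24] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* **51** (2004).

[25] M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound, *J. Complexity* **13** (1997).

[26] K. Tanguy, Some superconcentration inequalities for extrema of stationary Gaussian processes, *Statist. Probab. Lett.* **106** (2015).

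[27] K.C. Young, R. Blume-Kohout and D.A. Lidar, Adiabatic quantum optimization with the wrong Hamiltonian, *Phys. Rev. A* **88** (2013) 062314.
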